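# Sparse Slices of Generalized $q$-ary Functions and the Cost of a Common Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Fourier algorithms for functions on $\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$ observe their input through slices, in which one group of coordinates varies and the rest are frozen. A sparse function has sparse slices, and over a single alphabet the converse fails completely. We show that over coprime alphabets the converse holds, with bounds independent of $n$. A Boolean function of bits and trits whose binary slices are $s_1$-sparse and whose ternary slices are $s_2$-sparse has at most $s_1^2s_2^2$ non-zero coefficients, which is sharp up to a constant. For two arbitrary groups of orders $B_1$ and $B_2$, an approximation with $\gcd(B_1,B_2)^2(2s_1s_2/\eta)^{O(\log L)}$ coefficients has normalized error at most $\eta$ plus the errors of the two families of slices. Here $L$ is the least common multiple of the alphabet sizes in either group, and neither the squared gcd nor the order of the exponent can be improved in general. As an application, we show that converting a function to a single alphabet, by padding or by any other balanced linear map, has an exponential cost. For coprime or squarefree target alphabets of size at least $\max_i q_i$, we determine this cost up to an absolute constant in the exponent.

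## 1 Introduction

A *generalized $q$-ary function* is a function on $\mathbb Z_{\mathbf q}=\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$, where each coordinate has its own alphabet. With $\omega_q=\exp(2\pi\sqrt{-1}/q)$, its Fourier expansion is
$$
f(\mathbf m)=\sum_{\mathbf k\in\mathbb Z_{\mathbf q}}F[\mathbf k]\,\chi_{\mathbf k}(\mathbf m),\qquad \chi_{\mathbf k}(\mathbf m)=\prod_{i=1}^n\omega_{q_i}^{m_ik_i}.
$$
The function is *$S$-sparse* if at most $S$ coefficients are non-zero. Tsui, Talreja, and Aghazadeh [1] use such functions to model categorical data and proteins. Their algorithm GFast recovers a random $S$-sparse transform from $O(Sn)$ samples. It divides the coordinates into groups, freezes all groups but one, and transforms the resulting *slice*.

Every slice of an $S$-sparse function is $S$-sparse. We ask about the converse: **if all the slices are sparse, must the function be sparse?**

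Over one alphabet the answer is no. The function $\omega_q^{\langle y,x\rangle}$ on $\mathbb Z_q^{n/2}\times\mathbb Z_q^{n/2}$ has 1-sparse slices, yet all $q^n$ of its coefficients have the same modulus. This example needs a bilinear pairing between the two groups, and there is no non-trivial pairing between bits and trits. The question therefore becomes interesting once the alphabets differ.

It also bears on the alternative to GFast, which is to enlarge every alphabet to $q_{\max}=\max_i q_i$ and run a $q$-ary algorithm. In [1], this conversion is described as enlarging the domain while preserving $S$. One can preserve $S$ by copying the coefficients into the larger index set, but then a sample of the new function typically depends on exponentially many samples of $f$. One can instead fill in the missing symbols by averaging, as in the experiments of [1]. Then the parity $(1,-1)^{\otimes n}$ becomes $(1,-1,0)^{\otimes n}$ on $\mathbb Z_3^n$, which has $2^n$ coefficients of equal modulus. A conversion that avoided both costs would produce a dense function with sparse slices, and our results exclude this.

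### 1.1 Contributions

- For integer-valued functions, we bound the sparsity in terms of the sparsities of the slices (Theorem 1). For Boolean functions of bits and trits, the bound is $s_1^2s_2^2$ and is sharp up to a constant. For arbitrary complex values we obtain a dimension-free, but exponential, bound (Theorem 2).

- Our main result is a polynomial, noise-robust bound for arbitrary functions and alphabets (Theorem 3). The mean-squared errors of the slices add, with no multiplicative loss.

- We prove that every balanced linear conversion to a single alphabet has an exponential cost, governed by an explicit arithmetic parameter (Theorem 4). The conversion may mix coordinates and may use any number of them.

### 1.2 Related Work

FFAST [2], $q$-SFT [3], GFast [1], and recent algorithms in arbitrary dimension [4] recover sparse transforms from samples. Changes of alphabet were studied by Hales and Hallgren [5] and by Laity and Shani [6]. The latter show that padding one coordinate spreads a character over $O(1/\epsilon)$ coefficients, up to error $\epsilon$. Our upper bound in Theorem 4 is a tensor-product form of their estimate. Exponential lower bounds for exact sums of characters on a fixed subcube go back to Barrington, Straubing, and Thérien [7]. We know of no earlier lower bound for general linear conversions, and of no earlier study of the converse question above.

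The noiseless proofs build on two known ideas. One is the granularity of sparse spectra, due to Gopalan et al. [8] and extended to abelian groups by Chakraborty et al. [9]. The other is the relation between sparsity and degree modulo 2, due to Bernasconi and Codenotti [10].

The robust proof passes from large Fourier coefficients to additive quadruples, as in Gowers [11], and uses the uncertainty estimate of Donoho and Stark [12]. Its closest predecessor is the work of Sanders [13], who, following a question of Lovett, bounded how often an injection between groups of coprime order can be additive. We adapt his use of dilates, together with Bukh's covering argument [14], to maps that need not be injective or everywhere defined.

## 2 Problem Setup

Let $N=\prod_i q_i$, with every $q_i\ge2$. Functions are complex-valued unless stated otherwise, and
$$\|f\|^2=\mathbb E_{\mathbf m}|f(\mathbf m)|^2=\sum_{\mathbf k}|F[\mathbf k]|^2 .$$
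We write $\hat g$ for the transform of an auxiliary function $g$. Logarithms have base 2, and all constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

Partition the coordinates into non-empty groups $I_1,\dots,I_C$, and put
$$
G_c=\prod_{i\in I_c}\mathbb Z_{q_i},\qquad B_c=|G_c|,\qquad L_c=\operatorname{lcm}(q_i:i\in I_c),\qquad \Delta=\frac{N}{\operatorname{lcm}(B_1,\dots,B_C)}.
$$
Thus $\Delta=1$ exactly when the $B_c$ are pairwise coprime, and $\Delta=\gcd(B_1,B_2)$ when $C=2$.

A *$c$-slice* of $f$ is a function on $G_c$ obtained by fixing the coordinates outside $I_c$. Its Fourier coefficients are the bins that GFast computes for group $c$ at the corresponding offset.

Let $E_S(f)$ be the minimum of $\|f-g\|^2$ over $S$-sparse $g$. Let $E^{(c)}_s(f)$ be the average of $E_s$ over all $c$-slices of $f$. Restricting a best approximation to each slice gives $E_S^{(c)}(f)\le E_S(f)$. Our goal is an inequality in the other direction.

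When $C=2$, we write $H=G_1$ and $G=G_2$. Points are then denoted $(y,x)\in H\times G$, and frequencies $(a,b)\in H\times G$.

## 3 From Slices to Sparsity: Noiseless

We begin with integer-valued functions, which include classifiers.

**Theorem 1.** *Let $f:\mathbb Z_{\mathbf q}\to\mathbb Z$, and suppose that every $c$-slice is $s_c$-sparse, for $c=1,\dots,C$. Let $h_c$ be the number of prime factors of $L_c$, counted with multiplicity. Then the number $S$ of non-zero coefficients of $f$ satisfies*
$$
S\le\|f\|^2\,\Delta^2\prod_{c=1}^C s_c^{2h_c}.
$$
*In particular, if $f$ takes values $\pm1$, all alphabet sizes are prime, and the coordinates are grouped by alphabet size, then $S\le\prod_c s_c^2$.*

*Proof.* See Section 7.2. ∎

Section 7.1 gives Boolean functions of bits and trits with $S>\frac29s_1^2s_2^2$. Without integrality, the sparsity is still bounded independently of $n$.

**Theorem 2.** *Let $C=2$ and $H=\mathbb Z_p^{n_1}$, where $p$ is a prime not dividing $|G|$. Suppose that every $c$-slice of $f:H\times G\to\mathbb C$ is $s_c$-sparse, for $c=1,2$. Then $f$ has at most $s_1\exp(2s_1s_2)$ non-zero coefficients. The $G$-components of their frequencies lie in a subgroup generated by at most $2s_1s_2$ elements.*

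*Proof.* See Section 7.3. ∎

## 4 From Slices to Sparsity: Noise Robust

We now allow arbitrary alphabets, arbitrary values, and slices that are only approximately sparse. Let $C=2$. Choose a set $\mathcal A_x\subseteq H$ of size at most $s$ for each $x\in G$, and a set $\mathcal B_y\subseteq G$ of size at most $t$ for each $y\in H$, where $s,t\ge1$. We use three orthogonal projections:

- $P$ keeps, in each slice $f(\cdot,x)$, the frequencies in $\mathcal A_x$.
- $Q$ keeps, in each slice $f(y,\cdot)$, the frequencies in $\mathcal B_y$.
- For $W\subseteq G$, $R_W$ keeps, in each slice $f(y,\cdot)$, the frequencies in $W$.

The projections $Q$ and $R_W$ commute. The next proposition says that the ranges of $P$ and $Q$ become almost orthogonal once a small set of frequencies is removed. For an integer $\lambda$, write $\lambda H=\{\lambda y:y\in H\}$.

**Proposition 1.** *For integers $\lambda\ge1$ and $\mu\ge0$, put*
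$$
g=|G|\,\frac{[\lambda H:\lambda\mu H]}{[\lambda G:\lambda\mu G]},\qquad \ell=\log\big(2\lambda(\mu+1)\big).
$$
*For every $0<\eta\le1$, there is a set $W\subseteq G$ such that*
$$
|W|\le g\,(2st/\eta)^{O(\ell)}\qquad\text{and}\qquad \|PQR_{G\setminus W}\|\le\eta .
$$

*Proof.* See Section 7.4. ∎

From Proposition 1 we derive the main theorem.

**Theorem 3.** *Let $C=2$ and $L=\min(L_1,L_2)$. For all integers $s_1,s_2\ge1$ and all $0<\eta\le1$, there is an integer*
$$
S\le\Delta^2\,(2s_1s_2/\eta)^{O(\log L)}
$$
*such that every $f:\mathbb Z_{\mathbf q}\to\mathbb C$ satisfies*
$$
E_S(f)\le E^{(1)}_{s_1}(f)+E^{(2)}_{s_2}(f)+\eta\|f\|^2 .
$$
*For general $C$, we have $E_S(f)\le\sum_cE^{(c)}_{s_c}(f)+\eta\|f\|^2$ with $S\le(2\Delta\prod_cs_c/\eta)^A$, where $A$ depends only on $C$ and $\max_cL_c$.*

*Proof.* See Section 7.5. ∎

Both factors in the two-group bound are needed.

**Proposition 2.**

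1. *If $C=2$ and every $q_i$ is squarefree, some $f$ has 1-sparse slices and exactly $\Delta^2$ non-zero coefficients, all of equal modulus.*
2. *For all $L\ge2$ and $u\ge1$, some $f$ on $\mathbb Z_{L+1}^u\times\mathbb Z_L^u$ has $\|f\|=1$, $E^{(2)}_1(f)=0$, and $E^{(1)}_{s_1}(f)\le1/6$ for $s_1=6^{4u+3}$, while $E_S(f)\ge1-S/L^u$ for every $S$.*

*Proof.* See Section 7.7. ∎

In the second example $\Delta=1$. With $\eta=1/3$, the conclusion of Theorem 3 requires $S\ge L^u/2$, whereas $2s_1s_2/\eta=6^{4u+4}$. Hence the exponent must be $\Omega(\log L)$.

## 5 The Cost of a Common Alphabet

**Definition.** A *reduction* to alphabet $q\ge2$ is a linear map $T$ from functions on $\mathbb Z_{\mathbf q}$ to functions on $\mathbb Z_q^{n'}$, for any $n'$, scaled so that $\mathbb E_{\mathbf k}\|T\chi_{\mathbf k}\|^2=1$.

- It has *locality $t$* if each value of $Tf$ is a linear combination of at most $t$ values of $f$.
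- It *retains $\gamma>0$ at sparsity $s$* if the $s$ largest coefficients of $T\chi_{\mathbf k}$ have total energy at least $\gamma$, on average over $\mathbf k$.
- Its *imbalance* is $\beta=N\max_{\mathbf m}\|T1_{\mathbf m}\|^2$, where $1_{\mathbf m}$ is the indicator of the point $\mathbf m$. It is *balanced* if $\beta=1$.

The scaling is equivalent to $\sum_{\mathbf m}\|T1_{\mathbf m}\|^2=1$, so a reduction is balanced when all input values receive equal weight. Zero padding, the averaging rule of [1], and all isometries are balanced. Some control of $\beta$ is necessary, because the useless map $Tf\equiv f(\mathbf 0)$ has $s=t=\gamma=1$.

We call $st$ the *cost*. An algorithm run on $Tf$ must find $s$ coefficients for a single coefficient of $f$, and it pays up to $t$ samples of $f$ for each sample it requests.

The cost depends on the residual alphabet sizes $r_i=q_i/\gcd(q_i,q)$. Put
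$$
\rho=\max_{p\text{ prime}}\#\{i:p\mid r_i\},\qquad \kappa=\rho+\frac{\log\prod_ir_i}{\log q}.
$$
Let $\nu$ be the largest multiplicity in $q$ of a prime dividing $\prod_ir_i$, with $\nu=0$ if this product is 1.

**Theorem 4.**

1. *Every reduction with locality $t$ and imbalance $\beta$ that retains $\gamma$ at sparsity $s$ satisfies $\prod_ir_i\le\beta\,(2st/\gamma)^{O(\log q)}$.*
2. *If the reduction is balanced, then $2st/\gamma\ge2^{\Omega(\kappa/(\nu+1))}$.*
3. *If $q\ge q_{\max}$, there is an isometric reduction with $t=1$ such that $E_s(T\chi_{\mathbf k})\le\epsilon$ for every $\mathbf k$ whenever $s\ge6^{12\kappa}\epsilon^{-3}$.*

*Proof.* See Section 7.6. ∎

We have $\nu\le1$ if $q$ is coprime to $N$, if $q$ is squarefree, or if every $q_i$ is squarefree. In each of these cases, for $q\ge q_{\max}$, the least cost of a balanced reduction retaining $0.99$ is $2^{\Theta(\kappa)}$, up to a constant factor.

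For example, suppose half the coordinates are binary and half are ternary. Every $q$ not divisible by 6, including $q_{\max}=3$, then has cost $2^{\Omega(n)}$, even for retaining one percent of the energy. In general, $\kappa=0$ exactly when $q$ is a common multiple of the alphabet sizes.

## 6 Conclusion and Future Work

Over bounded coprime alphabets, approximate sparsity of a function and approximate sparsity of its slices are polynomially equivalent, for any fixed number of groups. The same phenomenon shows that the guarantees of GFast cannot in general be obtained from a $q_{\max}$-ary algorithm through a balanced linear reduction.

Two quantitative questions remain. Our polynomial bounds require either bounded integer values or a positive error tolerance, and we do not know whether the exponential bound in Theorem 2 can be made polynomial. We also do not know whether the factor $\nu+1$ in Theorem 4 is necessary.

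## References

[1] D. Tsui, K. Talreja, and A. Aghazadeh. Efficient algorithm for sparse Fourier transform of generalized $q$-ary functions. arXiv:2501.12365, 2025.

[2] S. Pawar and K. Ramchandran. FFAST: An algorithm for computing an exactly $k$-sparse DFT in $O(k\log k)$ time. *IEEE Trans. Inf. Theory*, 64, 2018.

[3] Y. E. Erginbas, J. S. Kang, A. Aghazadeh, and K. Ramchandran. Efficiently computing sparse Fourier transforms of $q$-ary functions. *ISIT*, 2023.

[4] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.

[5] L. Hales and S. Hallgren. Sampling Fourier transforms on different domains. arXiv:quant-ph/9812060, 1998.

[6] J. Laity and B. Shani. On sets of large Fourier transform under changes in domain. arXiv:1610.04330, 2016.

[7] D. A. M. Barrington, H. Straubing, and D. Thérien. Non-uniform automata over groups. *Inf. Comput.*, 89, 1990.

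[8] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 40, 2011.

[9] S. Chakraborty, S. Datta, P. Dutta, A. Ghosh, and S. Sanyal. Structure of sparse Boolean functions over Abelian groups, and its application to testing. arXiv:2406.18700, 2024.

[10] A. Bernasconi and B. Codenotti. Spectral analysis of Boolean functions as a graph eigenvalue problem. *IEEE Trans. Comput.*, 48, 1999.

[11] W. T. Gowers. A new proof of Szemerédi's theorem for arithmetic progressions of length four. *Geom. Funct. Anal.*, 8, 1998.

[12] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49, 1989.

[13] T. Sanders. Approximate homomorphisms between the Boolean cube and groups of prime order. arXiv:1804.03192, 2018.

[14] B. Bukh. Sums of dilates. *Combin. Probab. Comput.*, 17, 2008.

[15] T. Kasami, S. Lin, and W. W. Peterson. New generalizations of the Reed–Muller codes, Part I. *IEEE Trans. Inf. Theory*, 14, 1968.

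[16] C. Reiher and T. Schoen. Note on the theorem of Balog, Szemerédi, and Gowers. *Combinatorica*, 44, 2024. arXiv:2308.10245.

[17] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

## 7 Appendix

### 7.1 Simple Example

Let $s=2^u$ and $t=3^v$. The binary variables are an address $y\in\mathbb Z_2^u$ and $t$ bits $y'_z$, indexed by $z\in\mathbb Z_3^v$. The ternary variables are an address $x\in\mathbb Z_3^v$ and $s$ trits $x'_z$, indexed by $z\in\mathbb Z_2^u$. Let $\psi(0)=1$ and $\psi(1)=\psi(2)=-1$, and define
$$
f=(-1)^{y'_x}\,\psi(x'_y).
$$
A binary slice is a character times a function of $y$, so we may take $s_1=s$. A ternary slice depends only on $x$ and one further trit, so we may take $s_2=3t$.

The two factors of $f$ use disjoint variables. They equal
$$
\sum_z1[x=z]\,(-1)^{y'_z}\qquad\text{and}\qquad-\frac13+\frac23\sum_z1[y=z]\big(\omega_3^{x'_z}+\omega_3^{2x'_z}\big),
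$$
which have $t^2$ and $2s^2+1$ non-zero coefficients, respectively. Therefore $S=t^2(2s^2+1)>\frac29s_1^2s_2^2$.

### 7.2 Proof of Theorem 1

Each group of coordinates controls the denominators of the coefficients at its own primes. Together the groups bound the whole denominator, and Parseval's identity then limits the number of coefficients.

For each prime $p$, fix an extension $|\cdot|_p$ of the $p$-adic absolute value to $\mathbb C$, with $|p|_p=1/p$. It is ultrametric and equals 1 on roots of unity. We need a prime-by-prime form of granularity [8, 9].

**Lemma 1.** *Let $H$ be a finite abelian group, and let $p^e$ be the largest power of $p$ dividing its exponent. If $g:H\to\mathbb C$ is $s$-sparse, where $s\geq1$, and $|g|_p\le1$ everywhere, then $|\hat g(a)|_p\le s^e$ for every $a$.*

*Proof.* After multiplying by a character, we may assume $a=0$. Average $g$ over the subgroup of elements of order prime to $p$. This preserves $\hat g(0)$ and both hypotheses, so we may assume that $H$ is a $p$-group.

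Fix $1\le j\le e$. For $z\in H$, consider the operation
$$
g(y)\longmapsto\sum_{i=0}^{p-1}g(y+ip^{j-1}z).
$$
It preserves the bound $|g|_p\le1$, creates no new frequencies, and multiplies $\hat g(0)$ by $p$. If $a$ has order $p^j$ and $z$ is uniform, then $\chi_a(p^{j-1}z)$ is a uniform $p$-th root of unity. The coefficient at $a$ is therefore annihilated with probability $1-1/p$.

After $r=\lfloor\log_ps\rfloor+1$ independent operations, the expected number of surviving frequencies of order $p^j$ is at most $sp^{-r}<1$. Some choice of operations thus removes all of them. Doing this for each $j$ leaves the constant function $p^{er}\hat g(0)$. Hence $|\hat g(0)|_p\le p^{er}\le(ps)^e$.

Applying this bound to $g^{\otimes u}$ on $H^u$ gives $|\hat g(0)|_p^u\le(ps^u)^e$. Take $u$-th roots and let $u\to\infty$. ∎

*Proof of Theorem 1.* Assume $f\neq0$. For each prime $p$, choose $c=c(p)$ so that $B_c$ is divisible by the highest power of $p$ among $B_1,\dots,B_C$. Then $|N/B_c|_p=|\Delta|_p$. Let $e_p$ be the multiplicity of $p$ in $L_c$.

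Each $F[\mathbf k]$ is an average of $N/B_c$ terms, and each term is a root of unity times a coefficient of a $c$-slice. By Lemma 1,
$$
|F[\mathbf k]|_p\le|\Delta|_p^{-1}s_{c(p)}^{e_p}.
$$
The product of the right-hand sides over all primes is at most $D=\Delta\prod_cs_c^{h_c}$.

Let $\Pi$ be the product of the $S$ non-zero coefficients. Since $f$ is integer-valued, the automorphism $\omega_N\mapsto\omega_N^u$, for $u$ coprime to $N$, sends $F[\mathbf k]$ to $F[u\mathbf k]$. Every such automorphism fixes $\Pi$, so $\Pi$ is a non-zero rational number. Consequently,
$$|\Pi|=\prod_p|\Pi|_p^{-1}\ge D^{-S}.$$
Parseval's identity and the arithmetic–geometric mean inequality now give $\|f\|^2\ge S|\Pi|^{2/S}\ge S/D^2$. ∎

### 7.3 Proof of Theorem 2

Write $f(y,x)=\sum_bd_b(y)\chi_b(x)$, and let $w(b)=\Pr_y[d_b(y)\ne0]$. We first show that some frequency occurs in many slices.

**Lemma 2.** *Let $H=\mathbb Z_p^{n_1}$ and $p\nmid|G|$. If $f\ne0$ and every slice $f(\cdot,x)$ is $s$-sparse, then $w(b)\ge1/s$ for some $b$.*

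*Proof.* Scale $f$ so that $\max|f|_p=1$. A tilde denotes reduction to the residue field of $|\cdot|_p$, which has characteristic $p$. Every function from $H$ to this field is a unique polynomial with individual degrees at most $p-1$.

Among the slices $f(\cdot,x)$ with non-zero reduction, choose one, $g$, for which $\tilde g$ has the largest total degree. Write this degree as $u(p-1)+v$, with $0\le v<p-1$.

The matrix $(g(y+y'))_{y,y'}$ has rank at most $s$. Its minors of order $s+1$ vanish, and so do their reductions. Thus the translates of $\tilde g$ span a space of dimension at most $s$.

Let $y^\alpha$ be the leading monomial of $\tilde g$ in graded lexicographic order. For each $\alpha'\le\alpha$ coordinatewise, take $\alpha'_i$ finite differences of $\tilde g$ in coordinate $i$. The result has leading monomial $y^{\alpha-\alpha'}$, because every $\alpha_i<p$. These differences are linearly independent and lie in the span of the translates. Hence
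$$
s\ge\prod_i(\alpha_i+1)\ge p^u(v+1).
$$
For the second inequality, note that with $\sum_i\alpha_i$ fixed, the product is smallest when at most one $\alpha_i$ lies strictly between $0$ and $p-1$.

Since $p\nmid|G|$, each $d_b=\mathbb E_xf(\cdot,x)\overline{\chi_b(x)}$ has a reduction, of degree at most $u(p-1)+v$. Some $\tilde d_b$ is non-zero because $\tilde f\ne0$. By the minimum distance of Reed–Muller codes [15], a non-zero polynomial of at most this degree is non-zero on at least a fraction $(1-v/p)p^{-u}$ of $H$. This bound holds over any extension of $\mathbb F_p$, by expanding the coefficients in a basis. Since $(p-v)(v+1)\ge p$, the fraction is at least $1/s$. ∎

*Proof of Theorem 2.* Assume $f\ne0$. List the frequencies with $w(b)>0$ as $b_1,\dots,b_R$, in non-increasing order of $w$. The hypothesis on 2-slices gives $\sum_jw(b_j)\le s_2$.

Fix $j\le R$. Characters are linearly independent, so there are points $x_1,\dots,x_j$ for which the matrix $(\chi_{b_i}(x_l))_{i,l\le j}$ is invertible. Choose scalars $\mu_l$ so that $\sum_l\mu_l\chi_{b_i}(x_l)$ is 0 for $i<j$ and 1 for $i=j$. The function
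$$\sum_{l=1}^j\mu_lf(y,x+x_l)$$
is non-zero and has $js_1$-sparse 1-slices. Its coefficient functions are scalar multiples of the $d_b$, and they vanish for $b_1,\dots,b_{j-1}$. Lemma 2 therefore gives $w(b_j)\ge1/(js_1)$. Summing over $j$ gives $\ln R\le s_1s_2$.

The invertible matrix for $j=R$ also expresses every $d_b$ as a linear combination of the same $R$ slices $f(\cdot,x_l)$. So at most $s_1R$ frequencies $a$ occur in $f$, and $f$ has at most $s_1R^2\le s_1\exp(2s_1s_2)$ non-zero coefficients.

Finally, let $W=\{b:w(b)\ge1/(2s_1)\}$, so that $|W|\le2s_1s_2$. Suppose some $b_j$ lies outside the subgroup generated by $W$. Then some $z\in G$ has $\chi_b(z)=1$ for all $b\in W$ and $\chi_{b_j}(z)\ne1$. The function $f(y,x+z)-f(y,x)$ is non-zero, has $2s_1$-sparse 1-slices, and has no frequency with $b\in W$. This contradicts Lemma 2. ∎

### 7.4 Proof of Proposition 1

We show that correlation between the two ranges produces a map from part of $H$ to $G$ that is often additive, and that such a map must take one value frequently.

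We use three published results about a finite non-empty subset $\Gamma$ of an abelian group. An *additive quadruple* is a solution of $\gamma_1+\gamma_2=\gamma_3+\gamma_4$ in $\Gamma$.

- **Balog–Szemerédi–Gowers** ([16, Theorem 1.2], with $\varepsilon=1/4$). If $\Gamma$ has at least $\delta|\Gamma|^3$ additive quadruples, some $\Gamma'\subseteq\Gamma$ satisfies $|\Gamma'|\ge\frac34\delta^{1/2}|\Gamma|$ and $|\Gamma'-\Gamma'|\le2^{51}\delta^{-4}|\Gamma'|$.
- **Plünnecke–Ruzsa** [17]. If $|\Gamma-\Gamma|\le K|\Gamma|$, every $j$-fold sumset $\pm\Gamma\pm\cdots\pm\Gamma$ has size at most $K^j|\Gamma|$.
- **Ruzsa covering** [17]. Every finite set $X$ is covered by at most $|X+\Gamma|/|\Gamma|$ translates of $\Gamma-\Gamma$.

Write $\lambda\cdot\Gamma=\{\lambda\gamma:\gamma\in\Gamma\}$, and let $\lambda,\mu,\ell$ be as in the proposition.

**Lemma 3** (adapted from [14]). *If $|\Gamma-\Gamma|\le K|\Gamma|$, then $|\Gamma+\lambda\cdot\Gamma+(\lambda\mu)\cdot\Gamma|\le K^{20\ell}|\Gamma|$.*

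*Proof.* Put $D=\Gamma-\Gamma$. The last two results give $D+D\subseteq D+J$ with $|J|\le K^5$. If $j\cdot D\subseteq D+J_j$, then
$$
(j+1)\cdot D\subseteq D+J+J_j,\qquad(2j)\cdot D\subseteq D+J+2\cdot J_j.
$$
Take $J_0=J_1=\{0\}$. Any $j\ge1$ is reached from 1 by at most $2\log j$ increments and doublings, so we may take $|J_j|\le K^{10\log j}$. Since $j\cdot\Gamma$ lies in a translate of $j\cdot D$, the sumset has size at most $|\Gamma+D+D|\,|J_\lambda|\,|J_{\lambda\mu}|\le K^{20\ell}|\Gamma|$. ∎

*Proof of Proposition 1.* Set
$$
\tau=\frac{\eta}{\sqrt{st}},\qquad\delta=\tau^{12},\qquad M=(2^{51}\delta^{-4})^{20\ell},\qquad\theta=\frac{\delta^2}{4Mg},
$$
and let $W=\{b:\Pr_y[b\in\mathcal B_y]\ge\theta\}$. Then $|W|\le t/\theta\le g(2st/\eta)^{O(\ell)}$. Suppose, for a contradiction, that $\|PQR_{G\setminus W}\|>\eta$.

*Step 1: one frequency per slice.* Number the elements of each $\mathcal A_x$ and of each $\mathcal B_y\setminus W$. This gives orthogonal decompositions $P=\sum_{i\le s}P_i$ and $QR_{G\setminus W}=\sum_{j\le t}Q_j$, where each summand keeps at most one frequency per slice. By Cauchy–Schwarz,
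$$\|PQR_{G\setminus W}\|^2\le\sum_{i,j}\|P_iQ_j\|^2,$$
so $\|P_iQ_j\|>\tau$ for some $i,j$. Hence $\|P_iv\|>\tau$ for a function
$$
v(y,x)=d(y)\chi_{\phi(y)}(x),
$$
where $\|d\|=1$, $d$ is supported on a set $Y\subseteq H$, and $\phi(y)\in\mathcal B_y\setminus W$ for $y\in Y$.

*Step 2: the map $\phi$ is often additive.* Choose $(y_1,\dots,y_4)$ uniformly among the solutions of $y_1+y_2=y_3+y_4$ in $H$. Let $\mathcal E$ be the event that all four lie in $Y$ and that $\phi(y_1)+\phi(y_2)=\phi(y_3)+\phi(y_4)$. With $v_x=v(\cdot,x)$, orthogonality of characters gives
$$
\tau^4\le\Big(\mathbb E_x\max_a|\hat v_x(a)|^2\Big)^2\le\mathbb E_x\sum_a|\hat v_x(a)|^4=\mathbb E\Big[d(y_1)d(y_2)\overline{d(y_3)d(y_4)}\,1_{\mathcal E}\Big].
$$
By Hölder's inequality, the last expression is at most
$$\Big(\mathbb E\prod_i|d(y_i)|^{3/2}\Big)^{2/3}\Pr(\mathcal E)^{1/3}.$$
Any three of the $y_i$ are independent and uniform. A second application of Hölder's inequality therefore gives
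$$
\mathbb E\prod_i|d(y_i)|^{3/2}\le\prod_{l=1}^4\Big(\mathbb E\prod_{i\ne l}|d(y_i)|^2\Big)^{1/4}=1.
$$
Thus $\Pr(\mathcal E)\ge\delta$, and the graph of $\phi$ has at least $\delta|H|^3$ additive quadruples. In particular, its size lies between $\delta^{1/3}|H|$ and $|H|$. By Balog–Szemerédi–Gowers and Lemma 3, it has a subset $\Gamma$ with
$$
\alpha:=\frac{|\Gamma|}{|H|}\ge\frac\delta2,\qquad|\Gamma+\Sigma|\le M|\Gamma|,\qquad\text{where }\Sigma=\lambda\cdot\Gamma+(\lambda\mu)\cdot\Gamma .
$$

*Step 3: the map $\phi$ takes few values on $\Gamma$.* Let $V$ be the projection of $\Gamma$ to $G$. Let $\pi:G\to\lambda G/\lambda\mu G$ be the surjection induced by multiplication by $\lambda$. We estimate $|\Sigma|$ in two ways.

Since $\Gamma$ is a graph, its translates by distinct points with the same $H$-coordinate are disjoint. So at most $M$ points of $\Sigma$ share an $H$-coordinate. These coordinates lie in $\lambda H$, and hence $|\Sigma|\le M|\lambda H|$.

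For each element of $\pi(V)$, choose a point $\gamma\in\Gamma$ whose $G$-coordinate maps to it. The sets $\lambda\gamma+(\lambda\mu)\cdot\Gamma$ are disjoint, because their $G$-coordinates lie in different cosets of $\lambda\mu G$. Each has at least $\alpha|\lambda\mu H|$ elements, as its projection to $H$ shows. Hence $|\Sigma|\ge\alpha|\pi(V)||\lambda\mu H|$.

Combining the two estimates gives
$$
|V|\le|\pi(V)|\,|\ker\pi|\le\frac M\alpha\,[\lambda H:\lambda\mu H]\,\frac{|G|}{[\lambda G:\lambda\mu G]}=\frac{Mg}\alpha .
$$
Some $b\in V$ therefore equals $\phi(y)$ for at least a fraction $\alpha/|V|\ge\alpha^2/(Mg)\ge\theta$ of all $y\in H$. Then $b\in W$, although $\phi$ takes no value in $W$. This is the required contradiction. ∎

### 7.5 Proof of Theorem 3

Let $C=2$. By symmetry and scaling, assume $L=L_1$ and $\|f\|=1$. Let $\mathcal A_x$ index the $s_1$ largest coefficients of $f(\cdot,x)$, and let $\mathcal B_y$ index the $s_2$ largest coefficients of $f(y,\cdot)$. Then $\epsilon_1=\|f-Pf\|$ and $\epsilon_2=\|f-Qf\|$ satisfy $\epsilon_c^2=E^{(c)}_{s_c}(f)$.

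*Choice of $\lambda$.* Select the primes $p$ whose multiplicity in $|H|$ is at least their multiplicity in $|G|$. Let $\lambda$ be the largest divisor of $L_1$ composed of selected primes, and take $\mu=0$. Then
$$g=|\lambda H|\cdot|\{b\in G:\lambda b=0\}|.$$
A selected prime does not divide the first factor, and any other prime does not divide the second. The two factors divide $|H|$ and $|G|$, respectively, so $g\le\gcd(|H|,|G|)=\Delta$.

*Choice of frequencies.* Put $\xi=\eta/8$. Proposition 1 gives a set $W$ with
$$|W|\le\Delta(2s_1s_2/\eta)^{O(\log L)},\qquad\|PQR_{G\setminus W}\|\le\xi.$$
Enlarging $W$ preserves the second inequality, so we may assume that $W$ is non-empty. Define
$$
V=\{a\in H:\Pr_x[a\in\mathcal A_x]\ge\xi^2/|W|\}.
$$
Then $|V|\le s_1|W|/\xi^2$, so $|V\times W|$ obeys the claimed bound on $S$. It remains to bound the energy of $f$ outside $V\times W$.

Let $Z$ be the projection onto the frequencies $(H\setminus V)\times W$. A function in its range has the form $v=\sum_{a\notin V}v_a(x)\chi_a(y)$, where each $v_a$ is $|W|$-sparse. Cauchy–Schwarz gives $\max_x|v_a(x)|^2\le|W|\|v_a\|^2$, and so
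$$
\|Pv\|^2=\sum_{a\notin V}\mathbb E_x\big[1[a\in\mathcal A_x]\,|v_a(x)|^2\big]\le\xi^2\|v\|^2.
$$
The projections $Z$ and $QR_{G\setminus W}$ have orthogonal ranges. Their sum $Z'$ is therefore an orthogonal projection, with $\|Z'P\|=\|PZ'\|\le2\xi$. It follows that
$$\|Z'f\|\le\|f-Pf\|+\|Z'Pf\|\le\epsilon_1+2\xi .$$
The energy outside $V\times W$ equals
$$
\|Z'f\|^2+\|R_{G\setminus W}(f-Qf)\|^2\le(\epsilon_1+2\xi)^2+\epsilon_2^2\le\epsilon_1^2+\epsilon_2^2+\eta .
$$
Since $E_S$ is non-increasing in $S$, and our bound on $|V\times W|$ does not depend on $f$, one value of $S$ works for every $f$.

*More groups.* For $c=2,\dots,C$, merge $I_1\cup\dots\cup I_{c-1}$ with $I_c$. To do so, apply the two-group result with tolerance $\eta/C$ to every restriction that fixes the later groups, and average over these restrictions. The errors add. At each step, $\gcd(B_1\cdots B_{c-1},B_c)$ divides $\Delta$, and the exponent is $O(\log L_c)$. Composing the $C-1$ bounds proves the last assertion. ∎

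### 7.6 Proof of Theorem 4

*Parts 1 and 2.* Let $H=\mathbb Z_q^{n'}$ and $G=\mathbb Z_{\mathbf q}$. Write $(Tf)(y)=\sum_{b\in\mathcal B_y}T(y,b)f(b)$, with $|\mathcal B_y|\le t$. Since $\chi_x(b)=\chi_b(x)$, the images of all the characters form the generalized $q$-ary function
$$
\Phi(y,x)=(T\chi_x)(y)=\sum_{b\in\mathcal B_y}T(y,b)\chi_b(x).\tag{1}
$$
It satisfies $\|\Phi\|=1$ and $Q\Phi=\Phi$. For every $W\subseteq G$,
$$
\|R_W\Phi\|^2=\sum_{b\in W}\|T1_b\|^2\le\frac{\beta|W|}{N}.\tag{2}
$$
Let $\mathcal A_x$ index the $s$ largest coefficients of $T\chi_x$, so that $\|P\Phi\|^2\ge\gamma$. Take $W$ from Proposition 1 with $\eta=\sqrt\gamma/2$. Then
$$
\sqrt\gamma\le\|PR_W\Phi\|+\|PQR_{G\setminus W}\Phi\|\le\sqrt{\beta|W|/N}+\sqrt\gamma/2.
$$
Thus $|W|\ge\gamma N/(4\beta)$. Comparing this with the upper bound on $|W|$ gives, for all $\lambda\ge1$ and $\mu\ge0$,
$$
\frac{[\lambda G:\lambda\mu G]}{[\lambda H:\lambda\mu H]}\le\beta\,(2st/\gamma)^{O(\ell)}.\tag{3}
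$$
For $(\lambda,\mu)=(q,0)$, the left side is $|qG|=\prod_ir_i$. This proves Part 1.

Now let $\beta=1$. If $\rho>0$, choose a prime $p$ attaining $\rho$, and let $e\le\nu$ be its multiplicity in $q$. Take $(\lambda,\mu)=(p^e,p)$. For a cyclic group $\mathbb Z_d$, the index $[p^e\mathbb Z_d:p^{e+1}\mathbb Z_d]$ equals $p$ if $p^{e+1}\mid d$, and equals 1 otherwise. The left side of (3) is therefore $p^\rho$, while $\ell=O((e+1)\log p)$. Hence $\log(2st/\gamma)=\Omega(\rho/(\nu+1))$. Together with Part 1, this proves Part 2.

*Part 3.* First consider one coordinate with alphabet size $d\le q$. Put $d'=d\lfloor q/d\rfloor>q/2$, and for $0\le y<q$ define
$$
(T_df)(y)=\sqrt{q/d'}\;1[y<d']\,f(y\bmod d).
$$
This is an isometry with locality 1. If $d\mid q$, it maps characters to characters.

In general, let $z$ be the distance from $a$ to $qk/d$ in $\mathbb R/q\mathbb Z$. Summing a geometric series shows that the coefficient of $T_d\chi_k$ at $a$ has modulus at most
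$$
\min\Big\{1,\frac{q}{2z\sqrt{qd'}}\Big\}\le\min\Big\{1,\frac1{\sqrt2\,z}\Big\}.
$$
For each integer $j\ge0$, at most two values of $a$ have $j\le z<j+1$. The $3/2$ powers of the moduli therefore sum to at most $2+2^{1/4}\sum_{j\ge1}j^{-3/2}<6$.

Take the tensor product $T$ of these maps, and suppose that $u$ of the alphabet sizes do not divide $q$. For $T\chi_{\mathbf k}$, the corresponding sum is at most $6^u$. Every coefficient outside the $s$ largest then has modulus at most $(6^u/s)^{2/3}$, so
$$
E_s(T\chi_{\mathbf k})\le6^u(6^u/s)^{1/3}\le\epsilon\qquad\text{whenever }s\ge6^{4u}\epsilon^{-3}.\tag{4}
$$

It remains to choose coordinates with $u\le3\kappa$. By the Chinese Remainder Theorem, split $\mathbb Z_{\mathbf q}$ into cyclic factors of prime-power order, each at most $q$. Distribute the factors whose orders do not divide $q$ among $\rho$ lists, with no prime repeated within a list. Within each list, repeatedly merge two factors whose orders have product at most $q$. The merged factors remain cyclic.

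When no merge is possible, any two orders in a list have product greater than $q$. A list whose orders have product $D$ thus contains at most
$$
1+\frac{2\log D}{\log q}\le3+\frac{2\log\big(D/\gcd(D,q)\big)}{\log q}
$$
factors. The product of $D/\gcd(D,q)$ over all lists is $\prod_ir_i$, so the lists contain at most $3\kappa$ factors in total. This change of coordinates is a group isomorphism, so it only permutes points and characters. Part 3 now follows from (4). ∎

### 7.7 Proof of Proposition 2

*Part 1.* Since the alphabet sizes are squarefree, $H$ and $G$ are products of groups of prime order. They therefore have surjective homomorphisms $\pi_1,\pi_2$ onto a common group $J$ of order $\Delta$. Let $f(y,x)=\chi_{\pi_1(y)}(\pi_2(x))$. Every slice of $f$ is a character. The function $(z,z')\mapsto\chi_z(z')$ on $J\times J$ has $\Delta^2$ coefficients of modulus $1/\Delta$, and $f$ has the same non-zero coefficients.

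*Part 2.* Let $T=T_L^{\otimes u}$ be the reduction from $\mathbb Z_L^u$ to $\mathbb Z_{L+1}^u$ constructed above, and let $f$ be the function $\Phi$ in (1). Since $T$ has locality 1, the 2-slices of $f$ are 1-sparse. By (4), $E^{(1)}_{s_1}(f)\le1/6$ for $s_1=6^{4u+3}$.

Any $S$ frequencies of $f$ involve at most $S$ values of $b$. Since $T$ is balanced, (2) shows that they carry energy at most $S/L^u$. Hence $E_S(f)\ge1-S/L^u$. ∎
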